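# Minimax Rates for the Additive Tensor Autoregressive Model under Unknown Error Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The additive tensor autoregressive model of Ghosh, Chakraborty and Roy describes a three-way time series through three low-rank plus sparse transition matrices. For side lengths of order $d$, rank $R$ and $s$ nonzero entries, the stochastic part of their squared-error bound has order $(Rd+s\log d)/T$. We determine how far this can be lowered when the correlation among the entries of the error tensor is unknown. We assume Gaussian errors with covariance at least the identity, large $d$, and $1\le R,s\le d/8$.

If the entries of the series have bounded variance and $T\ge\sqrt d$, the minimax stochastic error has exact order $1/T+d/T^2$, whatever $R$ and $s$ are. If the mode-wise covariances are also bounded, the transition is a strict contraction and $T\gtrsim\log^2d$, it is $R/(Td)+(R+s)/T^2$ up to logarithms. The upper bounds use instruments, built one time point at a time, that imitate an unobserved white component of the errors. For $T\ge d^2$ and $T\ge Rd$ respectively, we also give models in which penalized least squares exceeds these two rates by a factor of order at least $d^2$ under every choice of tuning parameters.

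## 1 Introduction

Regularized vector autoregressions are a standard tool for high-dimensional time series [4, 5]. When each observation is a matrix or a tensor, the number of parameters can be reduced further by giving each mode its own transition matrix. These matrices may act multiplicatively [13, 19] or additively [9, 12, 20].

Ghosh, Chakraborty and Roy [8] proposed an additive model for three-way tensors with low-rank plus sparse transition matrices, and fitted it by penalized least squares. Suppose the side lengths have order $d$, the ranks are at most $R$, and the sparse parts have at most $s$ nonzero entries. For Gaussian errors, their stated bound on the squared error is

$$Q_*^2\,\frac{Rd+s\log d}{T}\tag{1}$$

plus a term caused by the overlap of low-rank and sparse matrices. Here $Q_*$ bounds certain spectral densities. Their Theorem 3.2 places its tail condition on single coordinates of the error tensor and prescribes no form for the covariance. This raises three questions.

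**(a)** Each tensor has about $d^2$ fibers along each mode, yet (1) counts it as one observation. How many observations is it worth when the fibers may be strongly correlated in an unknown way?

**(b)** Do low rank and sparsity still help under such correlation?

**(c)** Can penalized least squares be tuned to reach the best rate?

We answer these questions for Gaussian errors whose covariance dominates the identity, with $R,s\le d/8$. The table gives the stochastic part of the squared error for a fixed variance bound. Section 3 contains the full statements.

| Restriction on the series | Minimax rate | Penalized least squares, worst case, any tuning |
|---|---|---|
| Bounded entrywise variances | $\dfrac1T+\dfrac d{T^2}$, for $T\ge\sqrt d$ | $\gtrsim\dfrac{d^2}T$, for $T\ge d^2$ |
| Also bounded mode-wise covariances and a strictly contractive transition | $\dfrac R{Td}+\dfrac{R+s}{T^2}$ up to logarithms, for $T\gtrsim\log^2d$ | $\gtrsim\dfrac{Rd}T$, for $T\ge Rd$ |

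In the first class the term $Rd/T$ can be divided by $R\min(d,T)$ and by no more, and rank one is as hard as rank $d/8$. In the second class it can be divided by $d\min(d,T)$, up to logarithms.

The closest gain from array size that we know of is due to Xu, Sarkar, Khare and Michailidis [19], for bilinear matrix autoregression with separable errors. Their bounds grow with the largest eigenvalue of the error covariance. That eigenvalue can have order $d^2$ or more in our classes, and it does not enter our rates. Efron [7] and Hoff [10] showed that unknown column covariance obstructs the detection of row covariance. Our $T^{-2}$ lower bounds quantify this obstruction under variance constraints.

The estimator borrows several ideas.

- Armstrong, Weidner and Zeleneev [2] used weights of small spectral norm to estimate a panel regression coefficient. They require strict exogeneity, which excludes lagged outcomes.
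- Javanmard and Montanari [11] used an unobserved oracle to show that their debiasing program is feasible.
- Deshpande et al. [6] built predictable weights sequentially.
- Averaging a potential over simulated future moves is the method of conditional expectations, called random playout in [14].

Our step is to use the hidden white part of the errors as the comparison move at each time. This gives instruments for all three modes at once.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Additive Tensor Autoregressive Model with Correlated Errors

Let $d\le d_1,d_2,d_3\le 2d$, and put $p=d_1d_2d_3$ and $m_k=p/d_k$. We identify a tensor with a vector $x\in\mathbb R^p$ and write $x_{(k)}\in\mathbb R^{d_k\times m_k}$ for its mode-$k$ matricization. Define the $p\times p$ matrix $\iota_k(B)$ by $(\iota_k(B)x)_{(k)}=Bx_{(k)}$. The model of [8] is

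$$y_t=A(\theta)y_{t-1}+\varepsilon_t,\qquad A(\theta)=\sum_{k=1}^3\iota_k(L_k+S_k),\qquad \theta=(L_k,S_k)_{k\le3}.\tag{2}$$

We observe $y_0,\dots,y_T$ and write $A$ for the true transition. The estimator of [8] minimizes

$$\frac1{2T}\sum_{t=1}^T\|y_t-A(\theta)y_{t-1}\|^2+\sum_{k=1}^3\big(\lambda_{L_k}\|L_k\|_*+\lambda_{S_k}\|S_k\|_1\big).\tag{3}$$

Here $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise norms.

Let $\Theta$ be the set of $\theta$ such that, for each $k$, the matrix $L_k$ has rank at most $R$, $\|L_k\|_\infty\le\alpha/d_k$, and $S_k$ has at most $s$ nonzero entries. Let $\mathcal K$ be the space of all matrices $\sum_k\iota_k(U_k)$, with the Euclidean norm $|G|=\|G\|_F/d$. For $x,v\in\mathbb R^p$, let $X(x,v)$ be the operator on $(\mathcal K,|\cdot|)$ with bilinear form

$$(G,G')\mapsto d^{-2}\langle Gx,G'v\rangle .$$

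### 2.1 Estimation of the parameters

If $\varepsilon_t\sim N(0,\Sigma)$ with $\Sigma\succeq I$, then $\varepsilon_t=z_t+\xi_t$, where $z_t$ is standard Gaussian and independent of $\xi_t$. The vector $z_t$ would be a good instrument for $y_t$, because it is white and $\mathbb E\,y_tz_t^\top=I$. It is not observed, so we construct a substitute $v_t$.

Put $T_0=\lfloor T/2\rfloor$ and $n=T-1-T_0$. Sums involving $v_t$ run over $T_0<t<T$. For $\mathbf v=(v_t)$ define

$$f_1(\mathbf v)=\sum_k\frac{\|\sum_tv_{t(k)}^\top v_{t(k)}\|}{d^2+Td},\qquad f_2(\mathbf v)=\sum_k\max_{j\le d_k}\frac{\|\sum_tv_{t(k)}^\top\mathbf e_j\mathbf e_j^\top v_{t(k)}\|}{d^2+T},$$

$$f_3(\mathbf v)=\sum_k\frac{\|\sum_tv_{t(k)}H_kv_{t(k)}^\top\|}{T\operatorname{tr}H_k+d\|H_k\|}.$$

The $\mathbf e_j$ are coordinate vectors. The matrices $H_k$ are computed from the first half of the sample:

$$H_k=\frac4N\sum_{j=1}^Ny_{jJ(k)}^\top y_{jJ(k)}+(\mu+Q)I,\qquad J=\Big\lceil\frac{\log p}{1-\rho}\Big\rceil,\quad N=\Big\lfloor\frac{T_0}J\Big\rfloor,\quad \mu=\frac{C_1Qd^2\log d}N.$$

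Here $C_1$ is a large absolute constant, and $Q,\rho$ are the bounds in Assumptions 3.2 and 3.3 below.

The algorithm has two versions. Each uses a function $f_0$ and a norm $\mathcal N$ on triples of matrices.

- **Version 1:** $f_0=f_1$ and $\mathcal N(D)=\sum_k\|D_k\|_F$.
- **Version 2:** $f_0=f_1+f_2+f_3$ and $\mathcal N(D)=\sum_k\big(\sqrt R\,\|D_k\|+\sqrt s\,\|D_k\|_\infty\big)$.

Let $\mathbb E_g$ denote integration over independent standard Gaussian vectors $g_t\in\mathbb R^p$, and put $f=f_0/\mathbb E_gf_0(\mathbf g)$. Let $\|\cdot\|_{(\nu)}$ be the Schatten norm of order $\nu=\log(12d^2)$.

> **Algorithm 1: Sequential instruments**
>
> **Initialize** $M_{T_0}=0$.
>
> **Step 1.** For $t=T_0+1,\dots,T-1$, let $v_t$ be the minimizer of least norm of the convex, coercive function
> $$\Psi_t(v)=\mathbb E_gf(v_{T_0+1},\dots,v_{t-1},v,g_{t+1},\dots,g_{T-1})+\frac{800}{n^2}\big\|M_{t-1}+X(y_t,v)-\mathrm{Id}\big\|_{(\nu)}^2 .$$
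> Set $M_t=M_{t-1}+X(y_t,v_t)-\mathrm{Id}$.
>
> **Step 2.** For $G\in\mathcal K$ put $D_k(G)=\frac1{nd^2}\sum_t(y_{t+1}-Gy_t)_{(k)}v_{t(k)}^\top$.
>
> **Step 3.** Return a minimizer $\hat\theta$ of $\mathcal N(D(A(\theta')))$ over $\theta'\in\Theta$, or $0$ if none exists.

The instrument $v_t$ depends only on $y_0,\dots,y_t$, so it is independent of $\varepsilon_{t+1}$. Version 1 uses neither $Q$ nor $\rho$.

## 3 Theoretical Results

We use the estimation error of [8],

$$e^2(\hat\theta,\theta)=\sum_{k=1}^3\big(\|\hat L_k-L_k\|_F^2+\|\hat S_k-S_k\|_F^2\big).$$

The minimax error $\mathfrak M(\mathcal P)$ of a class $\mathcal P$ is the infimum of those $\eta$ for which some estimator has $\mathbb P(e^2>\eta)\le1/10$ throughout $\mathcal P$. A lower bound on $\mathfrak M$ gives one of the same order on the minimax expected error.

Fix $\rho\in[1/2,1)$. The positive constants $c,C$ depend at most on $\rho$. Throughout, $d$ and $Q$ exceed a sufficiently large constant. We first state the assumptions, then two lemmas about the algorithm, and then the three theorems.

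**Structure and nondegeneracy.**

**Assumption 3.1.** We have $\theta\in\Theta$, where $1\le R,s\le d/8$ and $\alpha\ge1$. The errors are independent $N(0,\Sigma)$ vectors, with $\Sigma\succeq I$ unknown. The spectral radius of $A$ is below one and $(y_t)$ is stationary.

The bound on $\|L_k\|_\infty$ is the spikiness condition of [1, 8]. It leaves an unavoidable error of order

$$\zeta=s\alpha^2/d^2.$$

Some restriction $s\lesssim d$ is also needed, because a multiple of the identity can be moved between modes [12]. For example, let $d_1=d_2=d$ be even and let $P$ be a diagonal projection of rank $d/2$. Then $(S_1,S_2)=\frac12(P,-P)$ and $\frac12(P-I,I-P)$ give the same $A$.

**Variance conditions.**

**Assumption 3.2.** Every entry of $y_t$ has variance at most $Q$.

**Assumption 3.3.** For each $k$, $m_k^{-1}\mathbb E\,y_{t(k)}y_{t(k)}^\top\preceq QI$. Moreover $\|A\|\le\rho$.

Let $\mathcal P_1(Q)$ be the class defined by Assumptions 3.1 and 3.2. Let $\mathcal P_2(Q)$ be the subclass that also satisfies Assumption 3.3.

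The spectral condition of [8] treats the fibers as a stationary sequence, and it implies both variance conditions with $Q=2\pi Q_*$. The converse fails, since $Q_*$ grows with the correlation between fibers while $Q$ need not.

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, if $T\ge CQ\log d$, then $\mathbb Ef_0(\mathbf v)\le C$. Moreover, with probability at least $0.99$,*

$$f_0(\mathbf v)\le C\qquad\text{and}\qquad\frac1{nd^2}\sum_t\langle Gy_t,Gv_t\rangle\ge\frac12|G|^2\quad\text{for all }G\in\mathcal K.\tag{4}$$

**Lemma 3.2.** *Under Assumption 3.1, on the event (4), the minimum in Step 3 is attained and*

$$e^2(\hat\theta,\theta)\le C\big(\mathcal N(D(A))^2+\zeta\big).$$

The second inequality in (4) takes the place of restricted strong convexity. The first controls the variance of $D(A)$.

**Theorem 3.1.** *Let $\psi_1=Q\big(\frac1T+\frac d{T^2}\big)$. For every $T\ge1$,*

$$\mathfrak M(\mathcal P_1(Q))\ge c\big(\min\{1,\psi_1\}+\zeta\big).$$

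*If $T\ge CQ\log d$, then Version 1 of Algorithm 1 satisfies $e^2\le C(\psi_1+\zeta)$ with probability at least $0.9$ throughout $\mathcal P_1(Q)$.*

When $T\ge CQ\log d$ and $\psi_1\le1$, the two bounds agree up to constants in $d,T,Q,R,s$ and $\alpha$. For fixed $Q$ and $\alpha$, uniformly consistent estimation as $d\to\infty$ is possible exactly when $T/\sqrt d\to\infty$.

The rate does not involve $R$. Entrywise bounds allow a constant share of the total error variance to lie along one flat direction of a mode, and a rank-one matrix pointing in that direction is already a hardest case. The term $d/T^2$ comes from errors with about $Td$ latent factors shared among slices. There are too many such factors to learn and remove.

The proof of the upper bound gives two further facts.

- It remains valid for $\varepsilon_t=z_t+\xi_t$, where $(\xi_t)$ is any centered i.i.d. sequence independent of the standard Gaussian sequence $(z_t)$, provided $\mathbb E\|y_t\|^2\le Qp$. No tail condition on $\xi_t$ is needed.
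- Without any rank or sparsity restriction, the solution $\tilde A\in\mathcal K$ of the linear system $D(\tilde A)=0$ satisfies $|\tilde A-A|^2\le C\psi_1$ with probability at least $0.9$.

### 3.1 Error bounds under mode-wise covariance conditions

Assumption 3.3 prevents the variance from concentrating in one direction of a mode. Low rank then helps again.

**Theorem 3.2.** *Let $T\ge C(Q+\log d)\log d$ and $\psi_2=Q\big(\frac R{Td}+\frac{R+s}{T^2}\big)$. Then*

$$c\big(\min\{1,\psi_2\}+\zeta\big)\le\mathfrak M(\mathcal P_2(Q))\le CQ\Big(\frac{R\log d}{Td}+\frac{R\log^3d+s\log d}{T^2}\Big)+C\zeta .$$

*The upper bound is attained by Version 2 of Algorithm 1.*

For fixed $Q$, the low-rank part of $\psi_2$ has order $Rd/\min(Td^2,T^2d)$. For the purpose of estimating $L_k$, each tensor is therefore worth $\min(d^2,Td)$ observations, up to logarithms.

### 3.2 Lower bounds for penalized least squares

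**Theorem 3.3.** *There is an absolute constant $Q_0$ with the following properties.*

*(i) If $T\ge d^2$, there is a model in $\mathcal P_1(Q_0)$ with $L_1$ of rank one under which, with probability at least $0.9$, every minimizer of (3) has $e^2\ge cd^2/T$.*

*(ii) If $T\ge Rd$, there is a model in $\mathcal P_2(Q_0)$ under which, with probability at least $0.9$, every minimizer of (3) has $e^2\ge cRd/T$.*

*Each conclusion holds simultaneously for all nonnegative values of the six tuning parameters.*

In these ranges of $T$, the lower bounds have order $d^2\psi_1$ and $d^2\psi_2$. They apply to tuning by an information criterion, by cross-validation, or with knowledge of the true parameter. Removing the order $Rd/T$ on these classes therefore requires a different estimator.

## 4 Discussion

Unknown error correlation does not erase the information in the many fibers of a tensor. It adds a term of order $T^{-2}$ to the minimax error, whereas least squares can lose a factor $d^2$, the whole number of fibers.

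The hard models in our lower bounds satisfy the coordinatewise tail hypothesis of Theorem 3.2 in [8]. They do not have the Kronecker-sum covariance assumed in Theorem 3.1 of that paper, and their $Q_*$ may be large. We make no lower-bound claim for those narrower classes. Our upper bounds do apply to them whenever our assumptions hold.

Several questions remain. The bounds in Theorem 3.2 differ by up to a factor $\log^3d$. We assumed comparable side lengths and a known lower bound on $\Sigma$. Finally, Step 1 involves Gaussian integrals and Step 3 is not convex. We claim no running-time bound and have not studied the method numerically.

## Appendix A Proofs of the theoretical results

We use four standard inequalities.

**(F1)** (Chevet–Gordon and Gaussian concentration; see [17].) If $Z$ is a standard Gaussian matrix with $a$ rows and $H\succeq0$, then

$$\mathbb P\Big(\|ZH^{1/2}\|>\sqrt{\operatorname{tr}H}+\|H\|^{1/2}(\sqrt a+u)\Big)\le\exp(-u^2/2).$$

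**(F2)** For $\nu\ge2$, a fixed matrix $M$ and a centered random matrix $W$,

$$\mathbb E\|M+W\|_{(\nu)}^2\le\|M\|_{(\nu)}^2+4\nu\,\mathbb E\|W\|_{(\nu)}^2.$$

This follows by symmetrization from the inequality $\frac12\sum_\pm\|M\pm W\|_{(\nu)}^2\le\|M\|_{(\nu)}^2+(\nu-1)\|W\|_{(\nu)}^2$ of [3].

**(F3)** Let $W_t$ be adapted $a\times a$ matrices, each centered Gaussian given the past. Let $\mathsf V$ be the larger of $\|\sum_t\mathbb E_{t-1}W_tW_t^\top\|$ and $\|\sum_t\mathbb E_{t-1}W_t^\top W_t\|$. Then

$$\mathbb P\Big(\Big\|\sum_tW_t\Big\|\ge u,\ \mathsf V\le\sigma^2\Big)\le2a\exp\big(-u^2/(2\sigma^2)\big).$$

**(F4)** For i.i.d. positive semidefinite $m\times m$ matrices $P_1,\dots,P_N$ with $\|\mathbb EP_1^2\|\le w$,

$$\mathbb P\Big(\lambda_{\max}\Big(\mathbb EP_1-\frac1N\sum_jP_j\Big)\ge\frac12\Big)\le m\exp\big(-N/(8w)\big).$$

Facts (F3) and (F4) are cases of the master tail bounds in [15, 16]. The first uses the Gaussian matrix moment generating function. The second uses $\exp(-P)\preceq I-P+P^2/2$ for $P\succeq0$.

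**Lemma A.1.** *For $\theta,\theta'\in\Theta$, we have $e^2(\theta',\theta)\le C\big(|A(\theta')-A(\theta)|^2+\zeta\big)$.*

*Proof.* Let $\Delta_{L_k},\Delta_{S_k}$ be the differences of the components, and put $U_k=\Delta_{L_k}+\Delta_{S_k}$. Its rank is at most $2(R+s)\le d_k/2$. Hence its traceless part satisfies

$$\|U_k^\circ\|_F^2=\|U_k\|_F^2-(\operatorname{tr}U_k)^2/d_k\ge\tfrac12\|U_k\|_F^2.$$

The matrices $\iota_k(U_k^\circ)$ and $I$ are mutually orthogonal. Therefore $|A(\theta')-A(\theta)|^2\ge\frac12\sum_k\|U_k\|_F^2$.

On the support of $\Delta_{S_k}$, the squared Frobenius norm of $\Delta_{L_k}$ is at most $8\zeta$. Off that support, $\Delta_{L_k}=U_k$. Thus $\|\Delta_{L_k}\|_F^2+\|\Delta_{S_k}\|_F^2\le3\|U_k\|_F^2+24\zeta$. ∎

**Lemma A.2.** *For fixed $x\in\mathbb R^p$ and standard Gaussian $z$,*

$$\mathbb EX(x+z,z)=\mathrm{Id},\qquad\mathbb E\|X(x+z,z)-\mathrm{Id}\|^2\le C(1+\|x\|^2/p).$$

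*Proof.* The first identity is immediate. Every $G\in\mathcal K$ can be written as $\sum_k\iota_k(U_k)$ with $U_2,U_3$ traceless. The summands are then orthogonal, so $\sum_k\|U_k\|_F^2\le|G|^2$. To bound $X(x,z)$ it therefore suffices to bound the nine forms $\langle\iota_k(U)x,\iota_l(U')z\rangle$ over $\|U\|_F,\|U'\|_F\le1$.

For $k=l$ the form is at most $\|x_{(k)}z_{(k)}^\top\|_F$, whose mean square is $d_k\|x\|^2$. For $(k,l)=(1,2)$ it equals

$$\sum_{a,j}\sum_{i,b}U_{ia}W^{aj}_{ib}U'_{jb},\qquad W^{aj}_{ib}=\sum_cx_{ajc}z_{ibc}.$$

By Cauchy–Schwarz its square is at most $\sum_{a,j}\|W^{aj}\|^2$. Each $W^{aj}$ is a $d_1\times d_2$ matrix of independent centered Gaussians with variance $\sum_cx_{ajc}^2$. By (F1), the sum has mean at most $Cd\|x\|^2$. The other pairs follow by relabeling the modes. Hence

$$\mathbb E\|X(x,z)\|^2\le C\|x\|^2/d^3.\tag{5}$$

Let $z'$ be an independent copy of $z$. Then $g=(z+z')/\sqrt2$ and $g'=(z-z')/\sqrt2$ are independent, and

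$$X(z,z)-X(z',z')=X(g,g')+X(g',g).$$

Jensen's inequality and (5) give $\mathbb E\|X(z,z)-\mathrm{Id}\|^2\le C$. Adding (5) completes the proof. ∎

### Proof of Lemma 3.1

Realize the errors as $\varepsilon_t=z_t+\xi_t$. Put $x_t=Ay_{t-1}+\xi_t$, so that $y_t=x_t+z_t$ and $\mathbb E\|x_t\|^2\le Qp$. Let $\Phi_t=\Psi_t(v_t)$ and $\Phi_{T_0}=1$. Since $v_t$ minimizes $\Psi_t$,

$$\Phi_t\le\Psi_t(z_t).$$

Condition on $y_0,\dots,y_{t-1}$ and $\xi_t$. Then $f$, $x_t$, $M_{t-1}$ and the earlier instruments are fixed, and $z_t$ is standard Gaussian. The first term of $\Psi_t(z_t)$ has conditional mean equal to the first term of $\Phi_{t-1}$.

For the second term, note that $\dim\mathcal K\le12d^2$, so $\|\cdot\|_{(\nu)}\le3\|\cdot\|$. By (F2) and Lemma A.2,

$$\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}+CQ\nu/n^2.$$

Summing over $t$ and using $T\ge CQ\log d$ gives

$$\mathbb E\Big[f(\mathbf v)+800\,n^{-2}\|M_{T-1}\|^2\Big]\le2.$$

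By (F1), with a union bound over $j$ for $f_2$, we have $\mathbb E_gf_i(\mathbf g)\le C$ for $i=1,2,3$ and all positive definite $H_k$. So $f_0\le Cf$, and $\mathbb Ef_0(\mathbf v)\le C$.

By Markov's inequality, with probability at least $0.99$ we have both $f(\mathbf v)\le200$ and $\|M_{T-1}\|\le n/2$. Since $M_{T-1}=\sum_tX(y_t,v_t)-n\,\mathrm{Id}$, these imply (4). ∎

### Proof of Lemma 3.2

Let $\theta'\in\Theta$, $A'=A(\theta')$ and $\Delta=A'-A$. By (4),

$$\tfrac12|\Delta|^2\le\frac1{nd^2}\sum_t\langle\Delta y_t,\Delta v_t\rangle=\sum_k\big\langle D_k(A)-D_k(A'),\,\Delta_{L_k}+\Delta_{S_k}\big\rangle.\tag{6}$$

In both versions the right side is at most $C\{\mathcal N(D(A))+\mathcal N(D(A'))\}\,e(\theta',\theta)$. For Version 2 this uses $\|\Delta_{L_k}\|_*\le\sqrt{2R}\|\Delta_{L_k}\|_F$ and $\|\Delta_{S_k}\|_1\le\sqrt{2s}\|\Delta_{S_k}\|_F$. Lemma A.1 now gives

$$e^2(\theta',\theta)\le C\{\mathcal N(D(A))+\mathcal N(D(A'))\}^2+C\zeta.$$

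The objective in Step 3 is therefore coercive on the closed set $\Theta$, so it has a minimizer. Take $\theta'=\hat\theta$. ∎

### A.1 Proof of the upper bounds

Put $\Omega_k=\mathbb E\,\varepsilon_{t(k)}^\top\varepsilon_{t(k)}$. Since $\Sigma\preceq\operatorname{Cov}(y_t)$, the errors inherit the variance conditions. In particular $\operatorname{tr}\Omega_k\le Qp$.

**Theorem 3.1.** The matrix $nd^2D_k(A)=\sum_t\varepsilon_{t+1(k)}v_{t(k)}^\top$ is a sum of square-integrable martingale differences. Hence

$$\mathbb E\|D_k(A)\|_F^2=\frac{\mathbb E\operatorname{tr}\big(\Omega_k\sum_tv_{t(k)}^\top v_{t(k)}\big)}{n^2d^4}\le\frac{Qp\,(d^2+Td)\,\mathbb Ef_1(\mathbf v)}{n^2d^4}\le C\psi_1.$$

Markov's inequality and Lemmas 3.1 and 3.2 finish the proof.

Only the first two moments of $\xi_t$ were used, which proves the first remark after the theorem. For the second, regard $D(G)$ as a linear functional on $\mathcal K$. By (4), the affine map $G\mapsto D(G)$ is bijective onto the dual of $\mathcal K$, so $\tilde A$ exists. The computation (6), with the orthogonal representation from the proof of Lemma A.2, gives $|\tilde A-A|\le2\sum_k\|D_k(A)\|_F$. ∎

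**Theorem 3.2.** *Step 1.* We show that with probability at least $0.98$, for all $k$,

$$\Omega_k\preceq H_k,\qquad T\operatorname{tr}H_k+d\|H_k\|\le CQ(Td^3+d^4\log^2d).\tag{7}$$

The hypothesis on $T$ gives $N\ge C_1\log d$ and $\mu\le CQd^2\log^2d/T$. The second inequality in (7) then follows from Markov's inequality for $N^{-1}\sum_j\|y_{jJ}\|^2$, whose mean is at most $Qp$.

For the first inequality, write $y_{jJ}=\tilde y_j+w_j$ with $w_j=A^Jy_{(j-1)J}$. The $\tilde y_j$ are i.i.d. centered Gaussian, with covariance between $\Sigma$ and $\operatorname{Cov}(y_t)$. Also $\mathbb E\|w_j\|^2\le Q/p$. Put

$$\tilde\Omega=\mathbb E\,\tilde y_{1(k)}^\top\tilde y_{1(k)}\succeq\Omega_k,\qquad W_j=\tilde y_{j(k)}(\tilde\Omega+\mu I)^{-1/2}.$$

Then $\mathbb EW_1^\top W_1\preceq I$, and $\mathbb EW_1W_1^\top\preceq(Qm_k/\mu)I$ by Assumption 3.3. Expand $W_1=\sum_a\gamma_aB_a$ with independent standard Gaussian $\gamma_a$. Wick's formula gives

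$$\mathbb E(W_1^\top W_1)^2=\Big(\sum_aB_a^\top B_a\Big)^2+\sum_{a,b}B_a^\top B_bB_b^\top B_a+\sum_{a,b}B_a^\top B_bB_a^\top B_b.$$

The second term has norm at most $Qm_k/\mu$. By Cauchy–Schwarz, the quadratic form of the third is at most that of the second. Thus

$$\|\mathbb E(W_1^\top W_1)^2\|\le1+2Qm_k/\mu\le9N/(C_1\log d).$$

Apply (F4) to $P_j=W_j^\top W_j$. Outside an event of probability $4d^{2-C_1/72}$,

$$\tilde\Omega\preceq\frac2N\sum_j\tilde y_{j(k)}^\top\tilde y_{j(k)}+\mu I\preceq\frac4N\sum_jy_{jJ(k)}^\top y_{jJ(k)}+\Big(\mu+\frac4N\sum_j\|w_j\|^2\Big)I.$$

Finally, $\frac4N\sum_j\|w_j\|^2\le Q$ with probability at least $1-4/p$. This proves (7).

*Step 2.* Apply (F3) to $\sum_t\varepsilon_{t+1(k)}v_{t(k)}^\top$. Let $\mathbb E_\varepsilon$ integrate over an independent copy $\varepsilon$ of the error. On the events (4) and (7), the two predictable variations satisfy

$$\Big\|\mathbb E_\varepsilon\,\varepsilon_{(k)}\Big(\sum_tv_{t(k)}^\top v_{t(k)}\Big)\varepsilon_{(k)}^\top\Big\|\le CQd^2(d^2+Td),$$

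$$\Big\|\sum_tv_{t(k)}\Omega_kv_{t(k)}^\top\Big\|\le CQ(Td^3+d^4\log^2d).$$

The first uses $f_1$ and Assumption 3.3. The second uses $f_3$ and (7). In the same way, $f_2$ bounds the predictable variance of each entry by $CQd^2(d^2+T)$.

Use (F3) for the three matrices and for each of their entries. With total probability at least $0.9$, the event (4) holds and

$$\|D_k(A)\|^2\le CQ\Big(\frac{\log d}{Td}+\frac{\log^3d}{T^2}\Big),\qquad\|D_k(A)\|_\infty^2\le CQ\Big(\frac{\log d}{Td^2}+\frac{\log d}{T^2}\Big).$$

Lemma 3.2 and $s\le Rd$ give the result. ∎

### A.2 Proof of the minimax lower bounds

The next lemma is the source of the $T^{-2}$ terms.

**Lemma A.3.** *Partition $\{1,\dots,b\}$ into nonempty sets $I_1,I_2$. Put $\ell=(T+2)b$ and $r=4\ell$. Let $F$ be an $m\times r$ standard Gaussian matrix and let $\Lambda=I+FF^\top/r$. Given $F$, let $E_{-1},\dots,E_T$ be independent $b\times m$ matrices with independent $N(0,\Lambda)$ rows.*

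*For a $b\times b$ matrix $B$ supported on $I_1\times I_2$, let $P_B$ be the law of $(E_t+BE_{t-1})_{t=0}^T$, with $F$ integrated out. Then, for any two such matrices,*

$$\mathrm{TV}(P_B,P_{B'})^2\le C\,T\min(m,Tb)\,\|B-B'\|_F^2 .$$

Since $B^2=0$, the sequence $E_t+BE_{t-1}$ is the stationary solution of $Y_t=BY_{t-1}+E_t$.

*Proof.* Stack the $E_t$ into $\mathbf E\in\mathbb R^{\ell\times m}$. Let $K_B$ have $B$ in each block of the first block subdiagonal and zeros elsewhere. The data are a function of $(I+K_B)\mathbf E$.

We have $K_{B'}K_B=0$. After multiplying by $I-K_{B'}$, it suffices to compare $\mathbf E$ with $(I+K)\mathbf E$, where $K=K_{B-B'}$. This matrix is strictly lower triangular, $K^2=0$, and $\|K\|_F^2=(T+1)\|B-B'\|_F^2$.

Given $F$, the Kullback–Leibler divergence between the two laws is $m\|K\|_F^2/2$. Pinsker's inequality gives the bound with $m$.

For the bound with $Tb$, write $\mathbf E=Z+GF^\top/\sqrt r$ with independent standard Gaussian matrices $Z$ and $G$. Now condition on $G$ instead of $F$. The columns of $\mathbf E$ are independent $N(0,I+W)$ vectors, where $W=GG^\top/r$. By data processing, it suffices to compare the laws of

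$$M_u=(I+uK)(I+W)(I+uK)^\top$$

at $u=0$ and $u=1$.

The density of $M_0$ on the symmetric matrices is the continuously differentiable function

$$\pi(M)\propto\det(M-I)^{(r-\ell-1)/2}\exp\big(-\tfrac r2\operatorname{tr}(M-I)\big)\mathbf 1\{M\succ I\}.$$

Congruences by $I+uK$ form a one-parameter group that preserves Lebesgue measure. So $M_u$ has density $\pi_u(M)=\pi((I-uK)M(I-uK)^\top)$, and $\int|\partial_u\pi_u|$ does not depend on $u$. Using $\operatorname{tr}K=0$, we get

$$\partial_u\log\pi_u(I+W)\big|_{u=0}=-\operatorname{tr}(K\Xi),\qquad\Xi=(r-\ell-1)W^{-1}-rW.$$

The total variation distance is therefore at most $\frac12\mathbb E|\operatorname{tr}(K\Xi)|$.

The law of $\Xi$ is invariant under conjugation by signed permutation matrices. Its entries above the diagonal are thus centered, uncorrelated and identically distributed. It follows that

$$\mathbb E[\operatorname{tr}(K\Xi)]^2\le\|K\|_F^2\,\frac{\mathbb E\|\Xi\|_F^2}{\ell(\ell-1)}.$$

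The Wishart and inverse Wishart moments [18] are

$$\mathbb E\operatorname{tr}W^2=\frac{\ell(\ell+r+1)}r,\qquad\mathbb E\operatorname{tr}W^{-2}=\frac{r^2\ell(r-1)}{(r-\ell)(r-\ell-1)(r-\ell-3)}.$$

Both are at most $C\ell$, so $\mathbb E\|\Xi\|_F^2\le C\ell^3$. Hence $\mathrm{TV}^2\le C\ell\|K\|_F^2$, as required. ∎

**Regular covariances.** We apply the lemma with $m=m_1=d_2d_3$. View a $N(0,\Lambda)$ vector as a $d_2\times d_3$ matrix $V$. Call $\Lambda$ *regular* if

$$\max_j\Lambda_{jj}\le C_0,\qquad\mathbb E[VV^\top\mid\Lambda]\preceq C_0d_3I,\qquad\mathbb E[V^\top V\mid\Lambda]\preceq C_0d_2I.$$

These conditions concern the row norms of $F$ and the spectral norms of its $d_2\times rd_3$ and $d_3\times rd_2$ rearrangements. By (F1), for a suitable absolute $C_0$ they fail with probability at most $Cd^2\exp(-r)$.

**Reduction to a hypercube.** We use Assouad's argument. Let one component of $\theta$ equal $\delta\sum_{i\le h}\omega_iG_i$, with orthonormal matrices $G_i$ and uniform random signs $\omega_i$. Let the other components vanish, and draw $\Sigma$ independently of the signs.

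Suppose that changing one sign moves the law of the data, with $\Sigma$ integrated out, by at most $1/10$ in total variation. Then any estimator misjudges each sign with probability at least $0.45$. So it misjudges at least $h/4$ signs with probability at least $(0.45-0.25)/0.75>1/4$. Each wrong sign adds at least $\delta^2$ to $e^2$. If the drawn model lies in $\mathcal P$ with probability at least $0.99$, it follows that

$$\mathfrak M(\mathcal P)\ge h\delta^2/4.\tag{8}$$

**Low-rank family.** Put $b_0=\lfloor d_1/(2R)\rfloor\ge d_1/(4R)$. Let $I_1$ consist of $R$ disjoint blocks of $b_0$ indices, and let $I_2$ be its complement in $\{1,\dots,d_1\}$. Let $U=(u_1,\dots,u_R)$ contain the normalized indicators of these blocks.

For $q\ge1$ put $\Sigma_1=I+(q-1)UU^\top$ and $\varepsilon_{t(1)}=\Sigma_1^{1/2}E_t$, with $E_t$ as in Lemma A.3 for $b=d_1$. Then $\Sigma=\Sigma_1\otimes\Lambda\succeq I$. Take

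$$L_1=\delta\sum_{j\le R,\ i\in I_2}\omega_{ji}\,u_j\mathbf e_i^\top,\qquad h=R|I_2|\ge\frac{Rd_1}2,\qquad\delta^2=\min\Big\{\frac1{8h},\frac{cq}{T\min(d^2,Td)}\Big\}.$$

We have $\|L_1\|_F^2\le1/8$ and $\|L_1\|_\infty^2=\delta^2/b_0\le d_1^{-2}$. So $\theta\in\Theta$ and $\|A\|\le1/2$. Moreover,

$$\Sigma_1^{-1/2}y_{t(1)}=E_t+q^{-1/2}L_1E_{t-1}.$$

For small $c$, Lemma A.3 gives the total variation condition. Then (8) yields the lower bound

$$c\min\Big\{1,\ qR\Big(\frac1{Td}+\frac1{T^2}\Big)\Big\}\tag{9}$$

for any class that contains these models whenever $\Lambda$ is regular. Regularity has probability at least $0.99$, since $r\ge8d$.

It remains to choose $q$. We have $\operatorname{Cov}(y_t)=(\Sigma_1+L_1L_1^\top)\otimes\Lambda\preceq2\Sigma_1\otimes\Lambda$.

- For $\mathcal P_2(Q)$, take $q=Q/(2C_0)$. Both variance conditions hold when $\Lambda$ is regular.
- For $\mathcal P_1(Q)$, use the construction with rank one and $q=b_0Q/(4C_0)$. Each entry has variance at most $2(1+q/b_0)C_0\le Q$. Since $q\ge cQd$, the bound (9) is at least $c\min\{1,\psi_1\}$.

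**Sparse family.** Let $q=Q/(2C_0)$ and

$$S_1=\delta\sum_{i\le s}\omega_i\,\mathbf e_{2i-1}\mathbf e_{2i}^\top,\qquad\delta^2=\min\{1/4,\ cq/T^2\}.$$

Draw independent $\Lambda_1,\dots,\Lambda_s$ as in Lemma A.3 with $b=2$. Given these, let the rows of $\varepsilon_{t(1)}$ be independent. Rows $2i-1$ and $2i$ have covariances $q\Lambda_i$ and $\Lambda_i$, and the remaining rows are standard Gaussian.

In Theorem 3.2 we have $r\ge8T\ge8\log d$, so all the $\Lambda_i$ are regular with probability at least $0.99$. On that event the model lies in $\mathcal P_2(Q)$, because $\|A\|\le1/2$ and

$$\operatorname{Cov}(y_t)\preceq2q\operatorname{diag}(\Lambda_1,\Lambda_1,\dots,\Lambda_s,\Lambda_s,I,\dots,I).$$

Different pairs of rows remain independent after the $\Lambda_i$ are integrated out. Apply Lemma A.3 to one pair, after dividing its first row by $\sqrt q$. Then (8) gives the lower bound $c\min\{1,Qs/T^2\}$.

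**The term $\zeta$.** Following [1], take $\Sigma=I$ and compare $\theta=0$ with $L_1=-S_1=(\alpha/d_1)\sum_{j\le s}\mathbf e_1\mathbf e_j^\top$. Both give $A=0$, and their squared distance is $2s\alpha^2/d_1^2$. Hence $\mathfrak M\ge c\zeta$ for both classes.

Averaging the applicable bounds proves the lower bounds in Theorems 3.1 and 3.2. ∎

### A.3 Proof of Theorem 3.3

We treat both parts together. In part (i), replace $R$ by $1$ and put $q=d$. In part (ii), put $q=1$. In both cases $\eta:=\sqrt{qRd/T}\le1$, and we must show that $e\ge c\eta$.

**The model.** Keep $I_1,I_2,b_0,U,\Sigma_1$ from the low-rank family, and let $P$ be the coordinate projection onto $I_2$. Let $V$ contain the normalized indicators of $R$ disjoint blocks of size $b_0$ in $I_2$. Let $O$ be the orthogonal $R\times R$ discrete cosine matrix, so that $\|O\|_\infty\le\sqrt{2/R}$. The only nonzero component of $\theta$ is

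$$L_1=L=\frac{UOV^\top}{6\sqrt R}.$$

It satisfies $\|L\|_\infty\le1/d_1$, $\|L\|_F=1/6$, $\|L\|_*=\sqrt R/6$ and $L=LP$.

Fix a $d_2\times d_3$ sign matrix $H$ with $\|H\|\le C\sqrt d$. A random sign matrix has this property with positive probability [17]. Let $\mathbf h=\operatorname{vec}H$, and set

$$\varepsilon_{t(1)}=\Sigma_1^{1/2}(Z_t+\gamma_t\mathbf h^\top),$$

with independent standard Gaussian $Z_t\in\mathbb R^{d_1\times m_1}$ and $\gamma_t\in\mathbb R^{d_1}$. The matrix $\Lambda=I+\mathbf h\mathbf h^\top$ is regular for a suitable absolute constant. As in Section A.2, the model lies in the required class.

**Three estimates.** Put

$$\hat\Gamma_k=\frac1T\sum_{t=0}^{T-1}y_{t(k)}y_{t(k)}^\top,\qquad D_0=\frac1T\sum_{t=1}^T\varepsilon_{t(1)}y_{t-1(1)}^\top.$$

With probability at least $0.9$,

$$\|\hat\Gamma_1P\|+\|\hat\Gamma_2\|+\|\hat\Gamma_3\|\le Cd^2,\qquad\|U^\top D_0P\|_F\ge cd^2\eta,\qquad|\langle D_0,L\rangle|\le\frac{Cd^2\eta}{\sqrt{Rd}}.\tag{10}$$

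We check these in turn.

*First estimate, part (i).* The means of $\hat\Gamma_1P$, $\hat\Gamma_2$ and $\hat\Gamma_3$ have norm at most $Cd^2$, because $\Sigma_1P=P$ and $\operatorname{tr}\Sigma_1\le Cd$. The series is $1$-dependent, so

$$\mathbb E\|\hat\Gamma_k-\mathbb E\hat\Gamma_k\|_F^2\le3\,\mathbb E\|y_0\|^4/T\le Cd^6/T\le Cd^4.$$

Markov's inequality applies.

*First estimate, part (ii).* Place the mode-$k$ matricizations of the errors side by side. By (F1) and $T\ge d$, the white part has squared norm at most $CTd^2$. The other part has squared norm $m_1\|\sum_t\gamma_t\gamma_t^\top\|$ for $k=1$, and $\|H\|^2\sum_t\|\gamma_t\|^2$ for $k=2,3$. Both are at most $CTd^2$ with high probability. Finally, $y_t=\varepsilon_t+\iota_1(L)\varepsilon_{t-1}$, and $\iota_1(L)$ increases none of these norms.

*Second estimate.* We have $Py_{t(1)}=P\varepsilon_{t(1)}$, and this process is independent of $(U^\top\varepsilon_{t(1)})_t$. Given the former, $U^\top D_0P$ is centered Gaussian with mean squared Frobenius norm at least

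$$\frac{qR}{T^2}\sum_{t=0}^{T-1}\|P\varepsilon_{t(1)}\mathbf h\|^2.$$

The sum is $m_1+m_1^2$ times a chi-square variable with $T|I_2|$ degrees of freedom. So this quantity is at least $cd^4\eta^2$ with high probability. Every centered Gaussian vector $w$ satisfies $\mathbb P(\|w\|^2\le u\,\mathbb E\|w\|^2)\le2\sqrt u$, which gives the estimate.

*Third estimate.* The variable $\langle D_0,L\rangle$ is centered, with variance $q\|L\|_F^2\operatorname{tr}(\Lambda^2)/T\le Cqd^4/T$. Chebyshev's inequality applies.

**The optimality conditions.** Work on the event (10). Take any tuning parameters and any minimizer $\hat\theta$ of (3). Write $\lambda=\lambda_{L_1}$ and $e=e(\hat\theta,\theta)$. Optimality in $L_1$ gives

$$G:=\frac1T\sum_{t=1}^T\big(y_t-A(\hat\theta)y_{t-1}\big)_{(1)}y_{t-1(1)}^\top\in\lambda\,\partial\|\hat L_1\|_*.$$

In particular $\|G\|\le\lambda$.

The first estimate in (10) gives $\|(G-D_0)P\|_F\le Cd^2e$. For the mode-1 error this is direct. For modes 2 and 3 it follows from Cauchy–Schwarz. The second estimate therefore gives

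$$cd^2\eta\le\lambda\sqrt R+Cd^2e.\tag{11}$$

If $e>1/36$ we are done, so suppose $e\le1/36$. Let $L'=(I-UU^\top)\hat L_1(I-VV^\top)$. The subgradient inequality and the pinching inequality for the nuclear norm give

$$\langle G,\hat L_1-L'\rangle\ge\lambda\big(\|\hat L_1\|_*-\|L'\|_*\big)\ge\lambda\|U^\top\hat L_1V\|_*\ge\lambda\sqrt R\,(1/6-e).$$

The matrix $\hat L_1-L'-L$ has rank at most $2R$ and Frobenius norm at most $e$. Hence $\langle G,L\rangle\ge\lambda\sqrt R\,(1/6-3e)\ge\lambda\sqrt R/12$. Using $L=LP$ and the third estimate in (10), we obtain

$$\lambda\sqrt R\le\frac{Cd^2\eta}{\sqrt{Rd}}+Cd^2e.$$

Substituting this into (11) gives $e\ge c\eta$ for large $d$. The event (10) does not depend on the tuning parameters, so the conclusion holds for all of them at once. ∎
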